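\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\im}{Im}

\title{Unique Bispectrum Inversion for Every Time-Limited Signal\\ from the Minimum Number of Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinilla, Mishra and Sadler state that almost every signal of length $N$ and duration $S\le N/2$ is determined by $3S$ measurements of its bispectrum function (BF). We find the exact number of fixed linear measurements of the BF needed to determine \emph{every} such complex signal up to a shift: it is $2S-1$. The measurements are explicit, and an algorithm inverts them with $O(S^2)$ exact arithmetic operations. The lower bound holds for all continuous, odd, shift-invariant measurements. When each measurement must be a point sample of the BF at freely chosen frequencies, the minimum is exactly $S$ for real signals, and it is $2S-1$ or $2S$ for complex signals. For a nonvanishing spectrum on a known band of width $B$, exactly $B$ entries are needed if the band is close enough to frequency zero, while the whole BF fails if it is too far away. All results concern noiseless data.
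\end{abstract}

\section{Introduction}
A signal that is observed only after unknown translations must be estimated from features that do not depend on its position. The power spectrum is such a feature, but it discards the Fourier phase. Third-order statistics retain the phase, which explains their use in optical imaging \cite{bartelt}, seismic wavelet estimation \cite{matsuoka}, multireference alignment \cite{bendory18} and multi-target detection \cite{bendory19}. These statistics are far more numerous than the samples of the signal. We ask how few measurements of them can identify a signal of finite support.

For $\bx\in\CC^N$ with discrete Fourier transform $\by$, the \textit{bispectrum function} (BF) is
\begin{equation}
\bB[k_1,k_2]=\by[k_1]\,\by[k_2]\,\overline{\by[k_1+k_2]},
\label{eq:BF}
\end{equation}
with indices modulo $N$. Up to a relabeling of the entries, this is the shift-invariant convention of \cite{bendory18}.

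Classical inversion methods recover one Fourier coefficient at a time and divide by those already found \cite{bartelt,matsuoka}. In the time domain, $S$ entries of the third-order cumulant give a signal of duration $S$, provided that its first and last samples are nonzero \cite{giannakis}; see also \cite{bendory19}. The diagonal slice $k_1=k_2$ has been inverted through the cepstrum \cite{alshebeili} and through linear equations \cite{slice}. Finite support also removes the need for nonvanishing assumptions: the entire triple correlation determines every signal of bounded support \cite{yellott}.

More recent work counts measurements. Pinilla, Mishra and Sadler \cite{pinilla} give the counts $3B$ and $3S$ for almost all signals of bandwidth $B\le N/2$ or duration $S\le N/2$, and $2B$ and $2S$ when the power spectrum is known. For a version of \eqref{eq:BF} without conjugation, $N+1$ generic linear measurements determine a generic signal \cite{bendory22}. Frequency marching uses $N$ selected entries when no Fourier coefficient vanishes \cite{mataigne}. It extends to band-limited functions on compact groups \cite{edidin} and, with error bounds, to compactly supported functions \cite{little}. These guarantees all exclude some signals. For \emph{all} $S$-time-limited complex signals, the best count that we know follows from the general embedding theorem of Dym and Gortler \cite{dym}. It gives $4S+1$ random real measurements, and hence also $4S+1$ random samples, with no inversion algorithm and no matching lower bound.

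In this paper, we determine the exact threshold for all time-limited signals whenever $N\ge 2S-1$. We show that $2S-1$ explicit linear measurements of the BF, that is, $4S-2$ real numbers, determine every complex signal up to a shift, and that not one real number can be saved (Theorem~\ref{thm:main}). Thus $3S$ becomes $2S-1$ and ``almost all'' becomes ``all''. With the power spectrum known, $S$ measurements suffice. Our measurements are sums of cumulant entries, whereas \cite{pinilla} counts individual entries. Some such change is unavoidable, because we show that covering all signals takes order $S^2$ individual cumulant entries. Individual samples of the BF do much better: $2S$ suffice for complex signals and $S$ for real ones, at explicit frequencies or on an exponentially fine grid (Theorem~\ref{thm:samples}). We also sharpen the band-limited count of \cite{pinilla}, and show that it needs a hypothesis on the position of the band (Proposition~\ref{prop:band}).

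Throughout, $\K$ is $\R$ or $\CC$, $\kappa=\dim_{\R}\K$, $\omega=e^{2\pi i/N}$ and $\by[k]=\sum_n\bx[n]\omega^{-nk}$. We write $\mathcal P_S$ for the polynomials over $\K$ of degree less than $S$, and $\lVert\cdot\rVert$ for the Euclidean norm of the coefficients. For a rational function $R$ we put $R^*(z)=\overline{R(1/\bar z)}$, so that $R^*=\overline R$ on the unit circle. The degree of $R$ is the larger of the degrees of its numerator and denominator in lowest terms. The symbol $O(z^j)$ refers to $z\to0$.

\section{Problem Formulation}
\label{sec:problem}
Cyclic shifts of $\bx$ leave \eqref{eq:BF} unchanged. For time-limited signals they are the only \textit{trivial ambiguities} that we allow.

\begin{definition}[$S$-Time-Limitedness]
A signal $\bx\in\K^N$ is $S$-time-limited if it vanishes outside some $S$ cyclically consecutive positions. It may also vanish at any of those positions.
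\end{definition}

\begin{definition}[Completeness]
A fixed family of shift-invariant measurements is complete over $\K$ if any two $S$-time-limited signals in $\K^N$ with the same measurements are cyclic shifts of each other.
\end{definition}

For time-limited signals we always assume $S\ge2$ and $N\ge2S-1$. After a shift, such a signal is the coefficient vector of a polynomial $X(z)=\sum_n\bx[n]z^n\in\mathcal P_S$. If $X\neq0$, the cyclic run of zeros that follows its last nonzero coefficient has length at least $S-1$, and every other run is shorter. Hence $X,Y\in\mathcal P_S$ represent cyclic shifts of each other if and only if $Y=z^kX$ for some $k\in\mathbb Z$.

We use the unnormalized third-order cumulant
\[
\bC[p,q]=\sum_{n=0}^{N-1}\overline{\bx[n]}\,\bx[n-p]\,\bx[n-q],\qquad |p|,|q|\le S-1 .
\]
There is no aliasing because $N\ge2S-1$, so
\begin{equation}
\beta_X(s,t):=X(e^{-is})X(e^{-it})\overline{X(e^{-i(s+t)})}=\sum_{p,q}\bC[p,q]\,e^{i(ps+qt)},
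\label{eq:beta}
\end{equation}
and $\bB[k_1,k_2]=\beta_X(2\pi k_1/N,2\pi k_2/N)$. By Fourier inversion, every entry of $\bC$ and every \emph{sample} $\beta_X(s,t)$ is a linear function of $\bB$. Our measurements are the anti-diagonal sums
\begin{equation}
\mu_k=\sum_{p+q=k}\bC[p,q],\qquad\text{which satisfy}\qquad X(z)^2X^*(z^2)=\sum_{|k|\le 2S-2}\mu_k z^{-k}.
\label{eq:mu}
\end{equation}
Here $p+q=k$ is an equality of integers. The $\mu_k$ are the Fourier coefficients of the diagonal slice $\beta_X(s,s)$, and they are real when $\bx$ is real. Our main result is that the half with $k\ge0$ is complete and has optimal size.

\begin{theorem}
\label{thm:main}
Let $S\ge2$ and $N\ge2S-1$.
\begin{enumerate}
\item[(a)] The $2S-1$ measurements $\mu_0,\dots,\mu_{2S-2}$ are complete over $\CC$, and hence over $\R$.
\item[(b)] Let $\Lambda$ be a continuous, shift-invariant map from the $S$-time-limited signals in $\K^N$ to $\R^M$, with $\Lambda(-\bx)=-\Lambda(\bx)$. If $\Lambda$ is complete over $\K$, then $M\ge\kappa(2S-1)$.
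\end{enumerate}
In particular, the least number of complex linear measurements of the BF that is complete over $\CC$ is $2S-1$. The least number of real linear measurements that is complete over $\R$ is also $2S-1$.
\end{theorem}

\begin{proof}[Proof of (a)]
Suppose that $X,Y\in\mathcal P_S$ have the same $\mu_0,\dots,\mu_{2S-2}$.

\textbf{Step 0: the duration.} If $X\ne0$, shift it so that $X(0)\ne0$, and let $L=\deg X$. By \eqref{eq:mu}, $\mu_k=0$ for $k>2L$, while
\begin{equation}
\mu_{2L}=\bx[0]^2\,\overline{\bx[L]}\ne0.
\label{eq:top}
\end{equation}
So the measurements vanish only for the zero signal, and otherwise they determine $L$. We may therefore assume that $X$ and $Y$ both have degree $L$ and nonzero constant term. The ratio $R=Y/X$ has degree $d\le L$, and it is finite and nonzero at $0$ and at $\infty$.

The difference $Y(z)^2Y^*(z^2)-X(z)^2X^*(z^2)$ contains only positive powers of $z$. We divide it by $X(z)^2X^*(z^2)$, which has a pole of order $2L\ge 2d$ at $0$, and obtain
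\begin{equation}
R(z)^2R^*(z^2)=1+O(z^{2d+1}).
\label{eq:contact}
\end{equation}
We show by induction on $d$ that \eqref{eq:contact} forces $R=1$, for every rational function $R$ of degree $d$ that is finite and nonzero at $0$ and $\infty$.

\textbf{Step 1: $R$ is even.} Divide \eqref{eq:contact} by the same relation at $-z$. The factor $R^*(z^2)$ cancels, so $H(z)=R(z)/R(-z)$ satisfies $H^2=1+O(z^{2d+1})$. Since $H(0)=1$, also $H=1+O(z^{2d+1})$. A nonconstant rational function of degree at most $2d$ cannot take a value with multiplicity $2d+1$. Hence $H=1$.

\textbf{Step 2: descent.} If $d=0$, then $R$ is a constant $c$ with $c|c|^2=1$, so $c=1$. If $d>0$, Step~1 gives $R(z)=R_1(z^2)$, where $R_1$ has degree $d/2$ and is finite and nonzero at $0$ and $\infty$. In the variable $w=z^2$, \eqref{eq:contact} becomes
\[
R_1(w)^2R_1^*(w^2)=1+O(w^{d+1}).
\]
Because $d+1=2\deg R_1+1$, this is \eqref{eq:contact} for $R_1$. By induction $R_1=1$, and so $Y=X$.
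\end{proof}

For (b) we use the Borsuk--Ulam theorem \cite{matousek}: a continuous odd map from the unit sphere of $\R^n$ to $\R^M$ has a zero if $M<n$. Applied to $\Lambda$ itself, it gives only $M\ge\kappa S$. We apply it to pairs of signals, and delay one of them by a fraction of a sample so that the two are never shifts of each other.

\begin{proof}[Proof of (b)]
Regard $\Lambda$ as a map on $\mathcal P_S$. It satisfies $\Lambda(zW)=\Lambda(W)$ for $W\in\mathcal P_{S-1}$.

\textbf{Step 0: a notion of position.} For $X\ne0$, let
\[
\varphi(X)=\sum_{X(a)=0}\frac1{1+|a|},
\]
where the sum is over the complex roots, with multiplicity. This function is continuous on $\mathcal P_S\setminus\{0\}$, because roots move continuously on the Riemann sphere and a root at infinity contributes zero. Moreover,
\[
\varphi(XY)=\varphi(X)+\varphi(Y),\qquad \varphi(-X)=\varphi(X),\qquad\varphi(zX)=\varphi(X)+1 .
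\]

\textbf{Step 1: fractional delays.} For $\tau\in\R$ with fractional part $\{\tau\}$, let $D_\tau(z)=1-\{\tau\}+\{\tau\}z$. Then $\varphi(D_\tau)=\{\tau\}$. The map $(\tau,W)\mapsto\Lambda(D_\tau W)$ is continuous on $\R\times\mathcal P_{S-1}$, since at an integer $\tau$ its one-sided limits are $\Lambda(zW)$ and $\Lambda(W)$, which agree. A product of nonzero polynomials is nonzero, so by compactness there is $\eta\in(0,1)$ with
\begin{equation}
\eta\lVert W\rVert\le\lVert D_\tau W\rVert\le\lVert W\rVert\qquad\text{for all }\tau\in\R,\ W\in\mathcal P_{S-1}.
\label{eq:eta}
\end{equation}

\textbf{Step 2: an odd map.} Choose a continuous function $\chi$ with compact support in $(0,\infty)$ and $\chi=1$ on $[\eta,1]$. On the unit sphere of $\mathcal P_S\times\mathcal P_{S-1}$, define
\[
\tau(X,W)=\chi\!\left(\frac{\lVert X\rVert}{\lVert W\rVert}\right)\left(\varphi(X)-\varphi(W)+\frac12\right),
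\]
with $\tau=0$ when $X=0$ or $W=0$. This function is continuous and even. Therefore
\[
(X,W)\longmapsto\Lambda(X)-\Lambda\big(D_{\tau(X,W)}W\big)
\]
is continuous and odd. The space $\mathcal P_S\times\mathcal P_{S-1}$ has real dimension $\kappa(2S-1)$. If $M<\kappa(2S-1)$, the map has a zero $(X,W)$ on the sphere.

\textbf{Step 3: the collision is not trivial.} Put $Y=D_{\tau(X,W)}W$, so that $\Lambda(X)=\Lambda(Y)$. Suppose that $Y$ is a shift of $X$. Then $\lVert X\rVert=\lVert Y\rVert$. By \eqref{eq:eta}, both $X$ and $W$ are nonzero and $\lVert X\rVert/\lVert W\rVert\in[\eta,1]$. Hence $\chi=1$ there, and
\[
\varphi(Y)\equiv\varphi(W)+\tau(X,W)=\varphi(X)+\tfrac12\pmod 1 .
\]
But a shift changes $\varphi$ by an integer. So $Y$ is not a shift of $X$, and $\Lambda$ is not complete.

Finally, $\bB$ changes sign with $\bx$. Every family of linear measurements of $\bB$ thus satisfies the hypotheses of (b), which gives the last assertions of the theorem.
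\end{proof}

The power spectrum halves the number of measurements that have to be read.

\begin{corollary}
\label{cor:power}
Let $N\ge2S-1$, and let $\bx\ne0$ be $S$-time-limited. Its power spectrum determines the degree $L\le S-1$ in \eqref{eq:top}. Together with the $L+1\le S$ numbers $\mu_L,\dots,\mu_{2L}$, it determines $\bx$ up to a shift among all $S$-time-limited signals.
\end{corollary}
\begin{proof}
The $N$ values $|\by[k]|^2$ determine the Laurent polynomial $XX^*$, whose largest exponent is $L$. If $Y$ has the same data, normalize both polynomials as in the proof of Theorem~\ref{thm:main}(a). Then $R=Y/X$ satisfies $R^*=1/R$ and $R(z)^2/R(z^2)=1+O(z^{L+1})$. Thus $R(0)=1$. If $R\ne1$, then $R=1+cz^j+\cdots$ with $c\ne0$ and $1\le j\le L$. This gives $R(z)^2/R(z^2)=1+2cz^j+\cdots$, a contradiction.
\end{proof}

The sums in \eqref{eq:mu} cannot be replaced by $O(S)$ individual entries of $\bC$. For $0<2a<b\le S-1$, compare the indicator signals of $\{0,a,b\}$ and $\{0,b-a,b\}$, which are not shifts of each other. The entry $\bC[p,q]$ counts the translates of $\{0,-p,-q\}$ inside the support. The two supports have the same pairwise differences, so an entry separates them only if $\{0,-p,-q\}$ is a translate of one of them. Each pair $(a,b)$ therefore needs its own entry, and a complete family has at least $\lfloor(S-2)^2/4\rfloor$ entries.

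Individual samples of the BF, in contrast, lose at most one measurement against the bound in Theorem~\ref{thm:main}(b).

\begin{theorem}
\label{thm:samples}
Let $S\ge2$ and $N\ge2S-1$. Put $m=S$ if $\K=\R$, and $m=2S$ if $\K=\CC$.
\begin{enumerate}
\item[(a)] The $m$ samples $\beta_X(s_j,s_j)$ with $s_j=2^{(j-m)(1+1/m)}$, $j=1,\dots,m$, are complete over $\K$.
\item[(b)] If $N\ge32S\cdot3^m$, some $m$ diagonal entries $\bB[k,k]$ are complete over $\K$. If $N\ge4S-3$, any $4S-3$ distinct diagonal entries are complete over $\K$.
\item[(c)] A complete family of samples $\beta_X(s,t)$, on or off the diagonal, has at least $S$ members if $\K=\R$, and at least $2S-1$ if $\K=\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) follows from Theorem~\ref{thm:main}(b), since a sample is two real numbers. Any $4S-3$ distinct diagonal entries determine all the $\mu_k$ by interpolation, which proves the second claim of (b). For the remaining claims, take frequencies with
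\begin{equation}
0<s_1<2s_1<s_2<2s_2<\dots<s_m<2s_m\le\pi,
\label{eq:separated}
\end{equation}
and suppose that $X,Y\in\mathcal P_S$ satisfy $\beta_X(s_j,s_j)=\beta_Y(s_j,s_j)$ for all $j$.

\textbf{Step 0: the power spectra agree.} Let $\Delta(s)=|X(e^{-is})|^2-|Y(e^{-is})|^2$. We have $|\beta_X(s,s)|=|X(e^{-is})|^2|X(e^{-2is})|$. If $\Delta$ were positive at both $s_j$ and $2s_j$, then $|\beta_X(s_j,s_j)|>|\beta_Y(s_j,s_j)|$. Likewise, $\Delta$ cannot be negative at both points. So $\Delta$ has a zero in each of the $m$ disjoint intervals $[s_j,2s_j]$.

A nonzero trigonometric polynomial of degree at most $S-1$ has at most $2S-2$ zeros in a period. When $\K=\R$, it is here a polynomial in $\cos s$, with at most $S-1$ zeros in $[0,\pi]$. In both cases $\Delta=0$. In particular, we may assume that $X$ and $Y$ are both nonzero.

\textbf{Step 1: reduction to one polynomial.} The first formula in \eqref{eq:beta} defines $\beta_P$ for any Laurent polynomial $P$. It satisfies $\beta_{PQ}=\beta_P\beta_Q$, $\beta_{P^*}=\overline{\beta_P}$, and $\beta_{cz^k}=c$ when $|c|=1$.

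Write $X=GP$ and $Y=GQ$ in $\K[z]$, with $P$ and $Q$ coprime. Step~0 gives $PP^*=QQ^*$. In $\K[z,z^{-1}]$, coprimality implies that $Q$ and $P^*$ divide each other. So $Q=cz^kP^*$ with $c\in\K$ and $|c|=1$. Choose $\gamma$ with $\gamma^2=\bar c$. Then
\[
\beta_P-\beta_Q=\beta_P-c\,\overline{\beta_P}=2i\bar\gamma\,\im\beta_{\gamma P}.
\]
Next write $G=G_0G_1$ in $\K[z]$, where all roots of $G_0$ lie on the unit circle and no root of $G_1$ does. Then $G_0=c_0z^lG_0^*$ with $c_0\in\K$ and $|c_0|=1$. If $\gamma_0^2=\bar c_0$, the function $\beta_{\gamma_0G_0}$ is real. With $F=\gamma\gamma_0G_0P$, we obtain
\begin{equation}
\beta_X-\beta_Y=2i\,\overline{\gamma\gamma_0}\;\beta_{G_1}\,\im\beta_F ,
\label{eq:factor}
\end{equation}
and $\beta_{G_1}$ vanishes nowhere. The polynomial $F$ is nonzero and has degree less than $S$. When $\K=\R$ we can take $\gamma,\gamma_0\in\{1,i\}$, so its coefficients are all real or all imaginary. In either case, $F$ lies in one of at most two fixed real vector spaces of dimension $m$.

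It now suffices to choose the $s_j$ so that, for every $F$ in these spaces,
\begin{equation}
\im\beta_F(s_j,s_j)=0\ \text{ for all }j\quad\Longrightarrow\quad\im\beta_F(s,s)=0\ \text{ for all }s.
\label{eq:goal}
\end{equation}
Indeed, \eqref{eq:factor} then shows that $X$ and $Y$ have the same diagonal slice, and Theorem~\ref{thm:main}(a) applies.

\textbf{Step 2: each sample removes one dimension.} We use a degree count in the manner of Heintz and Schnorr \cite{heintz}. Fix one of the spaces, with real and imaginary parts of coefficients as coordinates $\xi\in\R^m$. Then $h_s(\xi)=\im\beta_{F_\xi}(s,s)$ is a cubic form in $\xi$. Its coefficients are Laurent polynomials in $e^{is}$ over $\mathbb Q(i)$, with exponents between $-(2S-2)$ and $2S-2$. Extend $h_s$ polynomially to $\CC^m$. Let $\mathcal Z\subseteq\mathbb P^{m-1}(\CC)$ be the algebraic set on which $h_s$ vanishes for all $s$.

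Start from the list $\mathcal V_0=\{\mathbb P^{m-1}\}$. Obtain $\mathcal V_j$ by replacing each $V\in\mathcal V_{j-1}$ with the irreducible components of $V\cap\{h_{s_j}=0\}$. At every stage, including the first, discard the varieties contained in $\mathcal Z$. Every common zero of $h_{s_1},\dots,h_{s_j}$ outside $\mathcal Z$ lies in a member of $\mathcal V_j$.

Call $s_j$ \emph{admissible} if $h_{s_j}$ vanishes identically on no member of $\mathcal V_{j-1}$. By B\'ezout's theorem \cite[Section I.7]{hartshorne}, a cubic that does not contain an irreducible variety $V$ cuts it into components of dimension $\dim V-1$ and total degree at most $3\deg V$. The intersection is empty if $V$ is a point. So if $s_1,\dots,s_j$ are admissible, $\mathcal V_j$ has at most $3^j$ members, each of dimension $m-1-j$. After $m$ admissible choices the list is empty, which is \eqref{eq:goal}.

\textbf{Step 3: frequencies on the grid.} Each $V\in\mathcal V_{j-1}$ contains a point $\xi\notin\mathcal Z$, and $s\mapsto h_s(\xi)$ has at most $4S-4$ zeros in a period. Counting both spaces, fewer than $8S\cdot3^{j-1}$ values of $s_j$ in a period are inadmissible. We can therefore choose, successively, admissible values $s_j=2\pi k_j/N$ with integers
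\[
16S\cdot3^{j-1}\le k_j<24S\cdot3^{j-1}.
\]
Since $2k_j<16S\cdot3^j$ and $N\ge32S\cdot3^m$, they satisfy \eqref{eq:separated}. This proves (b).

\textbf{Step 4: explicit frequencies.} The numbers in (a) satisfy \eqref{eq:separated}, because $s_m=1$ and $s_{j+1}/s_j>2$. They are nonzero rational multiples of $2^{j/m}$, so they are algebraic and linearly independent over $\mathbb Q$. The Lindemann--Weierstrass theorem \cite{baker} states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. It applies to $e^{is_1},\dots,e^{is_m}$.

Let $\mathbb F$ be the algebraic closure of $\mathbb Q(e^{is_1},\dots,e^{is_{j-1}})$ in $\CC$. Each $V\in\mathcal V_{j-1}$ is defined over $\mathbb F$, so its $\mathbb F$-points are Zariski dense and one of them, $\xi$, lies outside $\mathcal Z$. Then $h_s(\xi)$ is a nonzero Laurent polynomial in $e^{is}$ over $\mathbb F$. It cannot vanish at $e^{is_j}$, which is transcendental over $\mathbb F$. Hence every $s_j$ is admissible, which proves (a).
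\end{proof}

We now turn to finite spectral support, where no statement about all signals is possible. For example, a single Fourier mode of nonzero frequency has zero BF. The count for almost all signals can still be made exact.

\begin{definition}[$B$-Band-Limitedness]
A signal is $B$-band-limited to $I=\{a,\dots,b\}$, where $b=a+B-1$, if $\by$ vanishes outside $I$ modulo $N$. Its \emph{translates} are the signals with spectra $\lambda^k\by[k]$, $k\in I$, where $|\lambda|=1$.
\end{definition}

Continuous translates are treated as trivial here, as in \cite{pinilla}. After reversing time and adding a multiple of $N$ to $I$, if necessary, we may assume $0\le a+b\le N$.

\begin{proposition}
\label{prop:band}
Let $2\le B\le N/2$, and let the band $I$ be known, with $0\le a+b\le N$. Let $\bx\in\CC^N$ be band-limited to $I$, with $\by[k]\neq0$ for all $k\in I$.
\begin{enumerate}
\item[(a)] If $B\ge2a+2$, then $B$ entries of the BF, depending only on $I$, determine $\bx$ up to translation, and no $B-1$ entries do. If the power spectrum is known, the exact number is $B-1$.
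\item[(b)] If $B\le2a-1$, the entire BF does not determine $\bx$ up to translation.
\end{enumerate}
\end{proposition}

For $a\le0$, the construction in (a) is classical frequency marching \cite{bartelt,bendory18,mataigne}. Part (b) shows that, for the BF \eqref{eq:BF}, the band-limited statement of \cite{pinilla} cannot hold for every position of the band. We do not treat the two widths $B=2a$ and $B=2a+1$.

\begin{proof}
Let $r_k\by[k]$, $k\in I$, be a competing spectrum. Agreement at an entry $(k,l)$ with $k,l,k+l\in I$ means $r_kr_l\overline{r_{k+l}}=1$. Each selection below involves every $k\in I$, so all $r_k$ are nonzero. Writing $r_k=e^{g_k}u_k$ with $g_k\in\R$ and $|u_k|=1$, the relation becomes
\begin{equation}
g_k+g_l+g_{k+l}=0,\qquad u_{k+l}=u_ku_l.
\label{eq:band}
\end{equation}

\textbf{Step 0: $a\le0$.} Here $0,1\in I$. The $B-1$ entries $(1,k)$, $a\le k<b$, give $u_0=1$ and $u_k=u_1^k$. This suffices when the power spectrum is known. Otherwise add $(0,0)$. Then $g_0=0$, the entry $(1,0)$ gives $g_1=0$, and the others give $g=0$.

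\textbf{Step 1: $a\ge1$ and $b\ge3a+1$.} Take the $B-1$ entries
\[
(a,k)\ \text{ for } a\le k\le b-a,\qquad (a+1,k)\ \text{ for } a+1\le k\le2a-1 .
\]
Put $\rho=r_{a+1}/r_a$ and $\lambda=\rho/|\rho|$. Comparing $(a+1,k)$ with $(a,k+1)$ shows that $r_{k+1}=\rho r_k$ for $a\le k<2a$. Thus $u_a^2=u_{2a}=\lambda^au_a$, so $u_k=\lambda^k$ for $a\le k\le2a$. The relation $u_{k+a}=u_au_k$ extends this to $I$, which suffices when the power spectrum is known.

Otherwise add $(a+1,2a)$. Comparing it with $(a,2a+1)$ gives $g_{2a+1}-g_{2a}=\log|\rho|$. The entries $(a,a)$ and $(a,a+1)$ give $g_{2a+1}-g_{2a}=-\log|\rho|$. Hence $|\rho|=1$ and $g_a=g_{2a}=-2g_a$. So $g$ vanishes on $\{a,\dots,2a\}$, and $g_{k+a}=-g_a-g_k$ gives $g=0$ on $I$.

\textbf{Step 2: necessity.} Each entry imposes at most one homogeneous linear equation on $g\in\R^B$. Fewer than $B$ entries leave a solution $g\ne0$, which is not a translation. Similarly, fewer than $B-1$ entries leave a plane of real solutions to the equations $\theta_{k+l}=\theta_k+\theta_l$. The choice $r_k=e^{i\theta_k}$ then gives a two-dimensional family with the same entries and power spectrum, whereas the translates form a curve.

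\textbf{Step 3: $b\le3a-2$.} Now $1\le a\le b\le N-a$. If $k,l,n\in I$ and $k+l\equiv n \pmod N$, then $k+l-n$ is $0$ or $N$. In the first case $k,l\le b-a$ and $n\ge2a$. In the second case $k,l\ge2a$ and $n\le b-a$. The frequency $k_0=\min(b,2a-1)\in I$ lies strictly between $b-a$ and $2a$, so it occurs in no such triple. Doubling $\by[k_0]$ therefore leaves the BF unchanged.
\end{proof}

\section{Reconstruction Algorithm}
\label{sec:algorithm}
The descent in Theorem~\ref{thm:main}(a) can be carried out on the data. Each pass finds the part of the unknown polynomial $E$ that is visible in $E(z)/E(-z)$. What remains is a polynomial in $z^2$, to which the same step applies. Recovering a polynomial from the expansion of $E(z)/E(-z)$ is equivalent to recovering it from odd power sums, a device familiar from Berlekamp's decoding of negacyclic codes \cite{berlekamp}.

For a polynomial $U$ of degree $\ell$ with $U(0)=1$ and leading coefficient $\operatorname{lc}(U)$, define the normalized slice
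\[
T_U(z)=z^{2\ell}\,U(z)^2\,U^*(z^2)\big/\,\overline{\operatorname{lc}(U)} .
\]
It is a polynomial with constant term $1$, and
\begin{equation}
T_{UV}=T_UT_V,\qquad T_{U(z^2)}(z)=T_U(z^2),\qquad \frac{T_U(z)}{T_U(-z)}=\left(\frac{U(z)}{U(-z)}\right)^{2}.
\label{eq:T}
\end{equation}
Algorithm~\ref{alg:main} works with truncated formal power series. It needs no initial guess and no root finding.

\begin{algorithm}[ht]
\caption{Signal recovery from $2S-1$ measurements}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu_0,\dots,\mu_{2S-2}$. If all of them vanish, return $X=0$.
\State Let $2L$ be the largest index with $\mu_{2L}\ne0$.
\State $f\gets\mu_{2L}^{-1}\sum_{j=0}^{2L}\mu_{2L-j}z^j$,\quad $\ell\gets L$,\quad $V\gets1$,\quad $h\gets1$.
\While{$\ell>0$}
\State $g\gets\sqrt{f(z)/f(-z)}\bmod z^{2\ell+1}$, with $g(0)=1$.
\State Find $A$ of least degree with $A(0)=1$ and $A(z)\equiv g(z)A(-z)\pmod{z^{2\ell+1}}$.\label{line:pade}
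\State Expand $f/T_A\equiv\sum_{j=0}^{\ell}c_jz^{2j}\pmod{z^{2\ell+1}}$.
\State $V\gets V(z)A(z^h)$,\quad $h\gets2h$,\quad $\ell\gets(\ell-\deg A)/2$.
\State $f\gets\sum_{j=0}^{2\ell}c_jz^j$.
\EndWhile
\State $w\gets\mu_{2L}/\overline{\operatorname{lc}(V)}$.
\State \textbf{return} $X=w|w|^{-2/3}\,V$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:alg}
Let $N\ge2S-1$. Given the exact measurements of any $S$-time-limited signal, Algorithm~\ref{alg:main} returns a shift of that signal. It uses $O(S^2)$ arithmetic operations, conjugations and zero tests, and one real cube root.
\end{proposition}
\begin{proof}
The zero signal and the value of $L$ are identified by \eqref{eq:top}. Write $X=\bx[0]U$ with $U(0)=1$. We claim that, whenever the loop condition is tested, there is a polynomial $E$ with
\[
E(0)=1,\qquad \deg E=\ell,\qquad U(z)=V(z)E(z^h),\qquad f\equiv T_E\pmod{z^{2\ell+1}} .
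\]
Initially this holds with $E=U$, by \eqref{eq:mu} and \eqref{eq:top}.

Assume it at the start of a pass. By \eqref{eq:T}, $g\equiv E(z)/E(-z)\pmod{z^{2\ell+1}}$. The greatest common divisor of $E(z)$ and $E(-z)$, normalized to have constant term $1$, is even. So $E(z)=A_0(z)E_1(z^2)$, where $A_0(0)=1$ and $A_0(z)$ is coprime to $A_0(-z)$. The polynomial $A_0$ solves the congruence in Line~\ref{line:pade}, so $\deg A\le\deg A_0\le\ell$. The polynomial $A(z)A_0(-z)-A(-z)A_0(z)$ has degree at most $2\ell$ and is divisible by $z^{2\ell+1}$, so it is zero. Thus $A_0$ divides $A$, and $A=A_0$.

By \eqref{eq:T}, $f/T_A\equiv T_{E_1}(z^2)\pmod{z^{2\ell+1}}$. So the $c_j$ give $T_{E_1}$ modulo $z^{\ell+1}$. Since $2\deg E_1=\ell-\deg A\le\ell$, the claim holds after the pass with $E_1$ in place of $E$.

On exit $E=1$, so $V=U$. By \eqref{eq:top}, $w=\bx[0]\,|\bx[0]|^2$, and the output is $X$. In each pass, the series operations cost $O(\ell^2)$. So does Line~\ref{line:pade}, because $A$ is the reduced numerator of the $[\ell/\ell]$ Pad\'e approximant of $g$, which the extended Euclidean algorithm computes. The value of $\ell$ is at least halved in each pass, and the updates of $V$ cost $O(S^2)$ in total.
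\end{proof}

\section{Numerical Example}
\label{sec:numerical}
We illustrate the algorithm on an example that can be checked by hand. Let $S=4$ and $X=1-z+2z^2-2z^3$. This signal has zero mean, so all entries of the BF that involve $\by[0]$ vanish. Its seven measurements are
\[
(\mu_6,\mu_5,\dots,\mu_0)=(-2,\ 4,\ -8,\ 12,\ -7,\ 2,\ 4).
\]
Hence $L=3$ and $f=1-2z+4z^2-6z^3+\tfrac72z^4-z^5-2z^6$.

The first pass gives $g\equiv(1-z)/(1+z)$ and $A=1-z$. Then $T_A=1-2z+2z^3-z^4$ and
\[
f/T_A\equiv1+4z^2+\tfrac92z^4+2z^6\pmod{z^7}.
\]
The second pass has $\ell=1$ and $f=1+4z+\tfrac92z^2$, which give $g=1+4z+8z^2$ and $A=1+2z$. The loop ends with $V=(1-z)(1+2z^2)$ and $w=1$, so the output is $X$.

\section{Summary}
\label{sec:conclusion}
For $N\ge2S-1$, exactly $2S-1$ linear measurements of the BF are needed to determine every complex $S$-time-limited signal up to a shift, and an optimal family can be inverted in quadratic time. With point samples at freely chosen frequencies, the minimum is $S$ for real signals. For complex signals we have not decided between $2S-1$ and $2S$ samples. Our near-optimal sample sets cluster exponentially at frequency zero, and on grids of size linear in $S$ we prove only the count $4S-3$, for $N\ge4S-3$. We make no claim about stability under noise, which remains to be studied for both kinds of measurements.

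\end{document}
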